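# Conditioning Rectangular Sets of Probabilities: A Short Proof of Time Consistency and Sharp Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald and Halpern showed that an agent whose beliefs form a *rectangular* set of probability distributions does well to update by conditioning. Her decisions are then minimax optimal. They are time consistent if every distribution gives every observation positive probability, and her forecasts are sharply calibrated if the set is convex. We give a short, self-contained proof under the original hypotheses. The claims about decisions follow from one chain of inequalities. Calibration and sharpness, which were proved separately, both follow from one lemma, which says that conditioning cannot *dilate* a closed rectangular set. We also show that the existence of a sharply calibrated update rule, an intermediate step in the original proof, does not require convexity.

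## 1. Introduction

Consider an agent who describes what she knows about two random variables $X$ and $Y$ by a set $\mathcal P$ of joint distributions. She sees $X=x$, conditions the members of $\mathcal P$ on this event, and takes an action whose worst-case expected loss is smallest. Three questions can be asked about this procedure:

1. Is the resulting plan also minimax optimal when it is judged before the observation?
2. Does every plan that is optimal before the observation remain optimal after it?
3. Are her forecasts of $Y$ calibrated, and is it impossible to narrow them without losing calibration?

The main result of Grünwald and Halpern (2011), GH for short, gives three positive answers when $\mathcal P$ is closed and *rectangular* in the sense of Epstein and Schneider (2003). The second answer assumes in addition that observations always have positive probability, and the third that $\mathcal P$ is convex. GH state the result in two parts, their Theorems 4.4 and 6.12. We prove both parts in full, using nothing deeper than the fact that a continuous function on a compact set attains its extrema.

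**1.1 Time Consistency** GH first prove a recursion that expresses the prior worst-case loss of any decision rule through its posterior worst-case losses. They then obtain an a priori optimal rule from a minimax theorem, modify it until it is a posteriori optimal, and compare the other a posteriori optimal rules with it. The shortest earlier route that we know of combines the same recursion with the interchangeability principle for monotone functionals (Shapiro, 2017).

We compare two rules directly. A distribution that is worst for an a posteriori optimal rule can be turned into one that is at least as bad for any competitor, by replacing its conditionals. This operation is also the one behind the recursion, so the gain here is one of economy: it is performed once, and neither the recursion nor an optimization principle has to be established.

**1.2 Calibration and Dilation** The larger simplification concerns the third question. The only earlier proof that we know of is that of GH. It rests on their Lemmas A.2, A.3, A.4 and A.6, Theorem 6.3, Corollary 6.4, and Theorem 6.10, which analyzes sharply calibrated rules by means of minimal partitions. It ends with the construction of a distribution with suitable support and a nearest-point argument.

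We show that one fact suffices. Let $C$ be a set of observations, and suppose that the forecast given each single observation in $C$ contains the forecast given only that $X\in C$. Then all these forecasts are equal (Lemma 4.2). Convexity supplies the hypothesis when $C$ collects the observations with a common posterior set, and the conclusion is calibration. A narrower calibrated rule supplies the hypothesis by definition, and the conclusion is sharpness.

Section 2 fixes the notation. Section 3 treats time consistency, Section 4 treats calibration, and Section 5 describes the sources of the ideas. The proofs are collected in the appendix.

## 2. Notation and Definitions

The variables $X$ and $Y$ range over finite sets $\mathcal X$ and $\mathcal Y$, and $\Delta(S)$ is the set of distributions on $S$. As in GH, $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty and closed, unless we say otherwise.

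For $C\subseteq\mathcal X$, we write $P(C)$ for $P(X\in C)$. When this is positive, $P_C\in\Delta(\mathcal Y)$ denotes the distribution of $Y$ given $X\in C$. Let
$$\mathcal P_C=\{P_C : P\in\mathcal P,\ P(C)>0\};$$
this is the set $(\mathcal P\mid C)_{\mathcal Y}$ of GH. For $C=\{x\}$ we write $P(x)$, $P_x$ and $\mathcal P_x$. The set $\mathcal P$ is *conservative* if $P(x)>0$ for all $P\in\mathcal P$ and $x\in\mathcal X$.

If a value $x$ has probability 0 under *every* member of $\mathcal P$, then GH leave conditioning on $x$ undefined and require nothing of a decision rule there. We delete such values from $\mathcal X$. This changes no expected loss and no set $\mathcal P_C$, and it preserves all the hypotheses below. Thus each $\mathcal P_x$ is nonempty, although individual members of $\mathcal P$ may still give $x$ probability 0.

**2.1 Substitution and Rectangularity** Let $P$ be a joint distribution, let $D\subseteq\mathcal X$, and let $q_x\in\Delta(\mathcal Y)$ for $x\in D$. *Substituting* $q_x$ at each $x\in D$ turns $P$ into the distribution
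$$P'(x,y)=\begin{cases}P(x)\,q_x(y)&\text{if }x\in D,\\ P(x,y)&\text{otherwise.}\end{cases}$$
The marginal on $\mathcal X$ is unchanged. The set $\mathcal P$ is *rectangular* if it has the following property:

**(R)** If $P\in\mathcal P$ and $q_x\in\mathcal P_x$ for all $x\in D$, then $P'\in\mathcal P$.

The distributions $P'$ that arise in (R) are exactly the members of the hull $\langle\mathcal P\rangle$ of GH, so (R) is their condition $\mathcal P=\langle\mathcal P\rangle$.

**2.2 Decision Rules** Let $\mathcal A$ be a finite nonempty set of actions, and let $L:\mathcal Y\times\mathcal A\to\mathbb R$ be a loss function. For $q\in\Delta(\mathcal Y)$ and $\alpha\in\Delta(\mathcal A)$, put $L(q,\alpha)=\sum_{y,a}q(y)\alpha(a)L(y,a)$. A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$. The worst-case losses before and after the observation are
$$M(\delta)=\max_{P\in\mathcal P}\sum_{x:P(x)>0}P(x)\,L(P_x,\delta(x)),\qquad m_x(\alpha)=\max_{q\in\mathcal P_x}L(q,\alpha).$$
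The first maximum exists because the sum is the expected loss under $P$, which is linear in $P$. For rectangular $\mathcal P$, the second exists by Lemma A.1.

A rule $\delta$ is *a priori minimax optimal* if it minimizes $M$. It is *a posteriori minimax optimal* if $\delta(x)$ minimizes $m_x$ for every $x$. *Weak time consistency* means that the second property implies the first, and *time consistency* means that the two are equivalent.

## 3. Minimax Optimality and Time Consistency

The first part of the main result is Theorem 4.4 of GH.

**Theorem 3.1:** *Let $\mathcal P$ be rectangular, and let $\mathcal A$ and $L$ be arbitrary.*

*(a) An a posteriori minimax-optimal rule exists, and every such rule is a priori minimax optimal.*

*(b) If $\mathcal P$ is conservative, then every a priori minimax-optimal rule is a posteriori minimax optimal.*

Think of an adversary who has found his best distribution $P$ against an a posteriori optimal rule $\delta$. If the agent switches to $\delta'$, he keeps the marginal of $P$ on $\mathcal X$ and substitutes, at each $x$, the conditional that is worst for $\delta'(x)$. Rectangularity permits this move. The agent does no better than before at any observation, and she does strictly worse wherever $\delta'$ is not a posteriori optimal. If $\mathcal P$ is conservative, such an observation carries positive weight.

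## 4. Calibration and Dilation

An *update rule* assigns to $\mathcal P$ and an observation $x$ a nonempty set of joint distributions. Let $F(x)$ be the set of their marginals on $\mathcal Y$. We call the map $F$ the *forecast* of the rule. For fixed $\mathcal P$, the definitions of GH depend only on the forecast, so we state them in those terms. Standard conditioning has the forecast $F(x)=\mathcal P_x$.

**Definition 4.1:** The *classes* of a forecast $F$ are the sets $\{x':F(x')=F(x)\}$ for $x\in\mathcal X$. The forecast is *calibrated* (relative to $\mathcal P$) if $F(x)=\mathcal P_C$ for every class $C$ and every $x\in C$. A forecast $F'$ is *narrower* than $F$ if $F'(x)\subseteq F(x)$ for all $x$. A calibrated forecast is *sharply calibrated* if no other calibrated forecast is narrower. An update rule has one of these properties when its forecast does. ∎

Dilation occurs when an agent's beliefs become less precise whatever she observes (Seidenfeld & Wasserman, 1993). The next lemma excludes even a weak form of it, in which no observation in $C$ removes a distribution from her forecast and at least one observation adds one.

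**Lemma 4.2:** *Let $\mathcal P$ be rectangular and $C\subseteq\mathcal X$. If $\mathcal P_C\subseteq\mathcal P_x$ for all $x\in C$, then $\mathcal P_C=\mathcal P_x$ for all $x\in C$.*

The idea is to hold one conditional $P_x=q$ fixed and to overwrite the other conditionals in $C$, again and again, with the current average $P_C$. The hypothesis keeps us inside $\mathcal P$, and in the limit all the conditionals in $C$ equal $q$.

Two applications of the lemma give the second part of the main result, Theorem 6.12 of GH.

**Theorem 4.3:** *Standard conditioning is sharply calibrated relative to every convex rectangular $\mathcal P$.*

The proof uses convexity only to obtain calibration. Hence, for any closed rectangular set, standard conditioning is sharply calibrated as soon as it is calibrated. Closedness, which justifies the limit in Lemma 4.2, cannot be dropped.

**Example 4.4:** Take $\mathcal X=\mathcal Y=\{0,1\}$, and identify a distribution on $\mathcal Y$ with the probability that it gives to 1. Let $\mathcal P$ consist of all $P$ under which $X$ is uniform, $P_0\in(0,1)$, and $P_1\in[0,1]$. This set is convex and rectangular, but not closed. We have $\mathcal P_{\mathcal X}=\mathcal P_0=(0,1)$ and $\mathcal P_1=[0,1]$. So the constant forecast $(0,1)$ is calibrated and strictly narrower than standard conditioning. ∎

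GH reach Theorem 4.3 through their Theorem 6.10, which concerns *$\mathcal C$-conditioning*. Here $\mathcal C$ is a partition of $\mathcal X$, and the agent conditions on the cell that contains her observation. Our proof does not use that theorem. It too has a short proof, however, which removes its assumption that $\mathcal P$ is closed and convex.

**Theorem 4.5:** *Let $\mathcal P$ be any nonempty set of distributions.*

*(a) Every calibrated update rule has the same forecast as $\mathcal C$-conditioning, for some partition $\mathcal C$.*

*(b) There is a partition $\mathcal C$ for which $\mathcal C$-conditioning is sharply calibrated.*

Part (a) asserts equality of the marginals on $\mathcal Y$. This is also the sense in which GH's proof establishes the equivalence, since calibration constrains nothing else.

## 5. Discussion and Related Work

Theorems 3.1 and 4.3, and Theorem 4.5 for closed convex sets, are due to GH, as is the extension of calibration (Dawid, 1982) given in Definition 4.1. The conference version of their paper (Grünwald & Halpern, 2008) states an analogue of Theorem 4.5 without convexity. It uses a different, one-sided definition of calibration, in a section that the journal version rewrote and corrected.

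The link between rectangularity and recursive evaluation of worst-case loss was developed by Epstein and Schneider (2003), following Sarin and Wakker (1998). Substituting worst-case conditionals is the standard way to prove that recursion, and GH use it for their equation (12). The distinction between parts (a) and (b) of Theorem 3.1 corresponds to that between monotone and strictly monotone functionals in the interchangeability principle (Shapiro, 2017; Pichler, Liu, & Shapiro, 2019, Proposition 3.6). Our proof of Theorem 3.1 condenses these ideas into one comparison.

The mixing step in Lemma 4.2 also has a source in GH. At the end of their proof of Theorem 6.12, they mix a nearest point of $\mathcal P_C$ with a point outside that set, and so obtain a nearer one. We iterate the mixture instead, in the manner of Rådström's (1952) cancellation lemma, and take the limit among joint distributions. We therefore need no nearest point, no distribution that is positive on all of $C$, and no argument that $\mathcal P_C$ is closed. Our main observation is that this step, once isolated, yields both calibration and sharpness directly from the definitions.

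That rectangularity limits dilation is to be expected: the recursion already prevents an upper expectation from increasing strictly at every observation. Dilation has also been identified as the obstacle in a related problem. Zhang, Liu, and Seidenfeld (2018) show that agents with a common set of priors cannot agree to disagree about a lower or upper probability unless a form of dilation occurs. Lim (2026) writes the marginal of a rectangular hull as a weighted Minkowski sum of posterior sets, when the distribution of the observation is fixed, and uses this to compare prior and posterior minimax decisions. Fröhlich and Williamson (2024) study a different notion of calibration for sets of probabilities, defined relative to a decision problem. None of these results is assumed in the proofs that follow.

## Appendix A. Proofs

We begin with an observation that serves both parts of the main result.

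**Lemma A.1:** *If $\mathcal P$ is rectangular, then each $\mathcal P_x$ is compact, and it is convex if $\mathcal P$ is.*

**Proof:** Fix $P\in\mathcal P$ with $P(x)>0$. Substituting $q$ at $x$ yields a member of $\mathcal P$ if and only if $q\in\mathcal P_x$. Here "if" is (R), and "only if" is the definition of $\mathcal P_x$. So $\mathcal P_x$ is the preimage of the closed set $\mathcal P$ under an affine map on the simplex $\Delta(\mathcal Y)$. ∎

**Theorem 3.1:** *Let $\mathcal P$ be rectangular, and let $\mathcal A$ and $L$ be arbitrary.*

*(a) An a posteriori minimax-optimal rule exists, and every such rule is a priori minimax optimal.*

*(b) If $\mathcal P$ is conservative, then every a priori minimax-optimal rule is a posteriori minimax optimal.*

**Proof:** Each $m_x$ is continuous, being a maximum of linear functions with uniformly bounded coefficients. It therefore has a minimizer on $\Delta(\mathcal A)$, so an a posteriori optimal rule exists.

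Let $\delta$ be any such rule, let $P\in\mathcal P$ attain $M(\delta)$, and let $\delta'$ be an arbitrary rule. At each $x$, substitute in $P$ a distribution $q_x\in\mathcal P_x$ that attains $m_x(\delta'(x))$. The result lies in $\mathcal P$ by (R). Summing over the $x$ with $P(x)>0$, we get
$$M(\delta')\ \ge\ \sum_x P(x)\,m_x(\delta'(x))\ \ge\ \sum_x P(x)\,m_x(\delta(x))\ \ge\ \sum_x P(x)\,L(P_x,\delta(x))\ =\ M(\delta).$$
This proves (a). If $\mathcal P$ is conservative and $\delta'$ is not a posteriori optimal, then the second inequality is strict, so $\delta'$ is not a priori optimal. This proves (b). ∎

**Lemma 4.2:** *Let $\mathcal P$ be rectangular and $C\subseteq\mathcal X$. If $\mathcal P_C\subseteq\mathcal P_x$ for all $x\in C$, then $\mathcal P_C=\mathcal P_x$ for all $x\in C$.*

**Proof:** Fix $x\in C$ and $q\in\mathcal P_x$. Choose $P\in\mathcal P$ with $P(x)>0$ and $P_x=q$, and put $t=P(x)/P(C)\in(0,1]$. For $r\in\Delta(\mathcal Y)$, let $P^r$ be the result of substituting $r$ in $P$ at every point of $C\setminus\{x\}$. Then
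$$(P^r)_C=tq+(1-t)r.$$
If $r\in\mathcal P_C$, then $P^r\in\mathcal P$ by the hypothesis and (R), and hence $tq+(1-t)r\in\mathcal P_C$. So the sequence $r_0=P_C$, $r_{n+1}=tq+(1-t)r_n$ satisfies $P^{r_n}\in\mathcal P$ for all $n$. Since $0<t\le1$, we have $r_n\to q$, and so $P^{r_n}\to P^q$. As $\mathcal P$ is closed, $P^q\in\mathcal P$, and $q=(P^q)_C\in\mathcal P_C$. ∎

**Theorem 4.3:** *Standard conditioning is sharply calibrated relative to every convex rectangular $\mathcal P$.*

**Proof:** For calibration, let $C$ be a class of the forecast $x\mapsto\mathcal P_x$. The sets $\mathcal P_x$ with $x\in C$ all equal one set $K$, which is convex by Lemma A.1. Each $P_C\in\mathcal P_C$ is a convex combination of the conditionals $P_x$ with $x\in C$ and $P(x)>0$, so $\mathcal P_C\subseteq K$. Lemma 4.2 gives $\mathcal P_C=K$.

For sharpness, let $F$ be calibrated and narrower than standard conditioning, and let $C$ be any class of $F$. Then $\mathcal P_C=F(x)\subseteq\mathcal P_x$ for all $x\in C$. Lemma 4.2 gives $F(x)=\mathcal P_x$ for all $x\in C$, so $F$ is the forecast of standard conditioning. ∎

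This completes the proof of the main result. The remaining theorem is independent of it.

**Theorem 4.5:** *Let $\mathcal P$ be any nonempty set of distributions.*

*(a) Every calibrated update rule has the same forecast as $\mathcal C$-conditioning, for some partition $\mathcal C$.*

*(b) There is a partition $\mathcal C$ for which $\mathcal C$-conditioning is sharply calibrated.*

**Proof:** For (a), let $\mathcal C$ consist of the classes of the forecast, and apply Definition 4.1. It follows that there are only finitely many calibrated forecasts. There is at least one, namely the constant forecast $\mathcal P_{\mathcal X}$. Hence one of them is minimal in the partial order "narrower than". It is sharply calibrated, and by (a) it is the forecast of $\mathcal C$-conditioning for some $\mathcal C$. ∎
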